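\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Sharp Worst-Case Rates under Hermite Decay in the Functional Central Limit Theorem for Shallow Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cammarota, Marinucci, Salvi and Vigogna bounded the $d_2$ distance between a shallow Gaussian network on the sphere and its infinite-width limit in terms of the Hermite coefficients $J_q$ of the activation. We determine the worst-case rates under their hypotheses. If $|J_q|\le(1+q)^{-\alpha}$ with $\alpha>1/2$, their logarithmic rate can be squared, uniformly in the input dimension, and no further improvement is possible. In each fixed dimension their original rate is the exact worst-case Wasserstein rate, and we find its constant. If $|J_q|\le e^{-\beta q}$ and the dimension is fixed, the worst-case $d_2$ rate is $n^{-\min(\theta,1)+o(1)}$, where $(1+2\theta)^{1+\theta}=e^{2\beta}$. The threshold for the rate $n^{-1/2}$ is then $\beta=\frac34\log2$. We also identify the threshold $\beta_*$ for a dimension-free bound of order $n^{-1/2}$, as the growth rate of an explicit Laguerre functional, and we prove that $0.5198<\frac34\log2<\beta_*<0.526<\log\sqrt3$.

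\begin{itemize}
\item Keywords and Phrases: Functional Central Limit Theorems, Lower Bounds, Hermite Expansions, Hypercontractivity, Neural Networks
\item AMS Classification: 60F17, 60G60, 68T07, 33C45
\end{itemize}
\end{abstract}

\section{Introduction and background}

This paper studies the random fields
\[
F(x)=\frac1{\sqrt n}\sum_{j=1}^nV_j\,\sigma(W_j\cdot x),\qquad x\in\Sph,\quad d\ge2,
\]
where $V_j\in\mathbb R$ and $W_j\in\mathbb R^d$ are independent standard Gaussians. The activation is square integrable for the Gaussian measure. Hence $\sigma=\sum_qJ_qe_q$, where $e_q=H_q/\sqrt{q!}$ are the orthonormal Hermite polynomials. As $n\to\infty$, the field $F$ converges in law in $L^2(\Sph)$ to the centred Gaussian field $Z$ with covariance $\sum_qJ_q^2\langle x,y\rangle^q$. Limits of this kind go back to \cite{Neal}, and the first rates in function space are those of \cite{EMS,Klu}.

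Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV} obtained rates which do not depend on $d$, in the $d_2$ metric of \cite{BC}. Their Corollaries 2 and 5 give
\begin{align}
d_2(F,Z)&\lesssim(\log n)^{\frac12-\alpha}&&\text{if }|J_q|\lesssim q^{-\alpha},\ \alpha>\tfrac12,\label{old1}\\
d_2(F,Z)&\lesssim n^{-1/2}&&\text{if }|J_q|\lesssim e^{-\beta q},\ \beta>\log\sqrt3.\label{old2}
\end{align}
Soon afterwards, \cite{FHMNP} proved the rate $n^{-1/2}$ for a large class of polynomially bounded activations, including the ReLU. One may therefore suspect that the logarithm in \eqref{old1} is an artefact of the proof. The same can be asked of the number $\log\sqrt3$, which comes from the fourth moments of the Hermite polynomials. We know of no earlier lower bound under either hypothesis.

\subsection{Purpose and plan of the paper}

We find how far \eqref{old1} and \eqref{old2} can be improved. A logarithmic rate and a positive threshold are both unavoidable, but neither the power in \eqref{old1} nor the threshold in \eqref{old2} is optimal. Moreover, requiring a constant independent of $d$ strictly raises the threshold.

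Section \ref{sec:main} states the results and Section \ref{sec:comp} relates them to earlier work. Section \ref{sec:proofs} contains the proofs. The Appendix collects the facts on special functions that we need.

\paragraph{Notation.}
We write $\Hs=L^2(\Sph)$, with the uniform probability measure, and $\|\cdot\|$ for its norm. The space of spherical harmonics of degree $\ell$ is $\Hs_\ell$, the projection onto it is $\Pi_\ell$, and $\Pi_{>L}=\sum_{\ell>L}\Pi_\ell$. For a random element $X$ we put $\|X\|_p=(\E\|X\|^p)^{1/p}$. Norms of activations refer to the standard Gaussian density $\gamma$, and $\|\sigma\|=\|\sigma\|_2$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that this ratio stays between two positive constants for large $n$. The constants $c,C>0$ may change from line to line.

\section{Main results}\label{sec:main}

The metric used in \cite{BC,CMSV} is
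\[
d_2(F,Z)=\sup\big\{|\E h(F)-\E h(Z)|:\ h\in C^2(\Hs),\ |h|,\|\nabla h\|,\|\nabla^2h\|_{\HS}\le1\big\}.
\]
Since the Hessian is measured in Hilbert--Schmidt norm, $d_2$ does not metrize convergence in law \cite{BBCP}. We therefore also consider the distance $\bar d_2$ obtained by using the operator norm instead, which does \cite{GL}, and the Wasserstein distance $\Was$ on $\Hs$. We have $d_2\le\bar d_2\le\Was$. Our upper bounds do not use the bound on $|h|$, so it makes no difference whether this is imposed.

For $\alpha>1/2$, $\beta>0$ and $0<\kappa\le1$, define
\[
\mathcal P_\alpha=\{\sigma:|J_q|\le(1+q)^{-\alpha}\ \forall q\},\qquad
\mathcal E_{\beta,\kappa}=\{\sigma:|J_q|\le e^{-\beta q^\kappa}\ \forall q\},
\]
and $\mathcal E_\beta=\mathcal E_{\beta,1}$. We begin with polynomial decay.

\begin{theorem}\label{thm:poly}
Let $\alpha>1/2$.
\begin{enumerate}
\item[(i)] For all $n,d\ge2$ and $\sigma\in\mathcal P_\alpha$, we have $d_2(F,Z)\le C_\alpha(\log n)^{1-2\alpha}$, where $C_\alpha$ depends only on $\alpha$.
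\item[(ii)] For each fixed $d\ge2$, as $n\to\infty$,
\begin{gather*}
\sup_{\sigma\in\mathcal P_\alpha}d_2(F,Z)\asymp(\log n)^{1-2\alpha},\qquad
\sup_{\sigma\in\mathcal P_\alpha}\bar d_2(F,Z)\asymp(\log n)^{1-2\alpha},\\
\sup_{\sigma\in\mathcal P_\alpha}\Was(F,Z)\sim\frac{2^\alpha}{\sqrt{2\alpha-1}}\,(\log n)^{\frac12-\alpha}.
\end{gather*}
\item[(iii)] For each fixed $d\ge2$ and each relation in (ii), there is a single $\sigma\in\mathcal P_\alpha$ which satisfies it, without the supremum, along a subsequence of widths.
\end{enumerate}
\end{theorem}

For faster decay, put
\[
\Lambda(a)=a\log(2a-1),\qquad a\ge1.
\]
For $0<\beta<\log3$, let $\theta(\beta)\in(0,1)$ be the solution of $\Lambda(1+\theta)=2\beta$. For $\beta\ge\log3$, let $\theta(\beta)=1$.

\begin{theorem}\label{thm:exp}
Fix $d\ge2$ and $\beta>0$, and let $\delta$ be $d_2$ or $\bar d_2$. As $n\to\infty$,
\begin{align}
\sup_{\sigma\in\mathcal E_{\beta,\kappa}}\delta(F,Z)&=\exp\big(-(2\beta+o(1))(\tfrac12\log n)^\kappa\big)\qquad(0<\kappa<1),\label{stretched}\\
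\sup_{\sigma\in\mathcal E_\beta}\delta(F,Z)&=n^{-\theta(\beta)+o(1)}.\label{exponent}
\end{align}
A single $\sigma\in\mathcal E_\beta$ attains the rate \eqref{exponent} along a subsequence of widths.
\end{theorem}

Since $\theta(\frac34\log2)=\frac12$, in fixed dimension a bound of order $n^{-1/2}$ holds on $\mathcal E_\beta$ when $\beta>\frac34\log2$ and fails when $\beta<\frac34\log2$.

The bound \eqref{old2} is also uniform in $d$, and this leads to a different threshold. For $d\ge2$ and $q=\ell+2k$, with integers $k,\ell\ge0$, put $\nu=\ell+d/2$ and
\[
N=\dim\Hs_\ell,\qquad m=\frac{N\,q!\,\Gamma(d/2)}{2^q\,k!\,\Gamma(k+\nu)},\qquad
f=\frac{k!\,\Gamma(d/2)}{\Gamma(k+\nu)}\,\zeta^\ell\,L_k^{(\nu-1)}(\zeta)^2.
\]
Here $L_k^{(\nu-1)}$ is the Laguerre polynomial, and $\zeta=|W|^2/2$ for a standard Gaussian $W\in\mathbb R^d$. Let $P(t)=\Prob(f>t)$. The dependence of $N,m,f,P$ on $(d,q,\ell)$ is left implicit. Define
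\begin{equation}\label{defM}
M_q=\sup_{d,\,\ell,\,t>0}\ m\min\big\{N^{1/2}t^{3/2}P(t),\ tP(t)^{1/2}\big\},\qquad
\beta_*=\limsup_{q\to\infty}\frac{\log M_q}{2q}.
\end{equation}

\begin{theorem}\label{thm:free}
The number $\beta_*$ has the following properties.
\begin{enumerate}
\item[(i)] If $\beta>\beta_*$, then $d_2(F,Z)\le C_\beta\,n^{-1/2}$ for all $n\ge1$, $d\ge2$ and $\sigma\in\mathcal E_\beta$, where $C_\beta$ depends only on $\beta$.
\item[(ii)] If $0<\beta<\beta_*$, there are $\sigma\in\mathcal E_\beta$ and $\varepsilon>0$ such that $d_2(F,Z)\ge n^{-1/2+\varepsilon}$ along a sequence of pairs $(n,d)$ with $n\to\infty$ and $d=O(\log n)$.
\item[(iii)] We have $\frac34\log2<\beta_*<0.526$.
\end{enumerate}
\end{theorem}

For comparison, $\frac34\log2=0.5198\ldots$ and $\log\sqrt3=0.5493\ldots$. We do not have a closed form for $\beta_*$, and we do not decide the case $\beta=\beta_*$.

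\begin{example}[between the two thresholds]
Let $\frac34\log2<\beta<\beta_*$, and take the activation of Theorem \ref{thm:free}(ii). In every fixed dimension its $d_2$ distance is at most $n^{-\theta(\beta)+o(1)}$, with the same exponent $\theta(\beta)>1/2$. Nevertheless, it satisfies no dimension-free bound of order $n^{-1/2}$.
\end{example}

\subsection{Discussion}

Our results concern worst cases over the classes considered in \cite{CMSV}. They give no lower bound for the ReLU, $\tanh$ or $\operatorname{erf}$. Indeed, the interpolation argument of \cite{FHMNP}, in the form of Lemma \ref{lem:interp} below, gives $d_2(F,Z)\le\frac12\|\sigma\|_4^2\,n^{-1/2}$ in all dimensions. Rates slower than $n^{-1/2}$ in $d_2$ are thus caused by heavy tails of $\sigma(W\cdot x)$, and the Hermite coefficients matter because they control those tails.

The cut-off $\frac12\log n$ has a simple origin. The measure $e_q^2\gamma$ extends to $|x|\approx2\sqrt q$, whereas in fixed dimension $n$ neurons only explore $|x|\le\sqrt{(2+o(1))\log n}$. With suitable signs, the chaoses above the cut-off place their variance beyond this range, which gives the lower bound for $\Was$. With other signs they place a fixed fraction of it at the edge of the range, which gives the lower bound for $d_2$.

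For exponential decay we split each chaos into spherical harmonics. The part of one neuron in chaos $q$ and degree $\ell$ has squared norm $J_q^2mf$. Each level set of $f$ can be controlled either by a third moment, using Gaussian smoothing, or by a fourth moment, using the fluctuations of the empirical covariance. These are the two entries of the minimum in \eqref{defM}. A test function which detects one exceptional neuron shows that the resulting threshold is exact.

\section{A comparison with the existing literature}\label{sec:comp}

Table \ref{tab} lists the bounds available under Hermite decay alone. Eldan, Mikulincer and Schramm \cite[Theorem 8]{EMS} use random signs in the outer layer. The proof of our Wasserstein lower bound, Proposition \ref{prop:W}, applies unchanged to that model. Their bound for $\mathcal P_\alpha$ is therefore optimal in fixed dimension up to a power of $\log\log n$.

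\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lll}
 & Earlier upper bound & This paper (sharp)\\ \hline
$\mathcal P_\alpha$, $d_2$ & $(\log n)^{\frac12-\alpha}$ \cite{CMSV} & $(\log n)^{1-2\alpha}$\\ \hline
$\mathcal P_\alpha$, $\Was$, $d$ fixed & $\big(\frac{\log n}{\log\log n}\big)^{\frac12-\alpha}$ \cite{EMS} & $\frac{2^\alpha}{\sqrt{2\alpha-1}}(\log n)^{\frac12-\alpha}$\\ \hline
$\mathcal E_{\beta,1/2}$, $d_2$, $d$ fixed & $e^{-c\sqrt{\log n}}$ \cite{CMSV} & $e^{-(\sqrt2\beta+o(1))\sqrt{\log n}}$\\ \hline
$\mathcal E_\beta$, $d_2$, $d$ fixed & $n^{-1/2}$ for $\beta>\log\sqrt3$ \cite{CMSV} & $n^{-\theta(\beta)+o(1)}$ for all $\beta>0$\\ \hline
$\mathcal E_\beta$, $d_2\lesssim n^{-1/2}$ uniformly in $d$ & $\beta>\log\sqrt3$ \cite{CMSV} & true for $\beta>\beta_*$, false for $\beta<\beta_*$\\ \hline
\end{tabular}}
\caption{Worst-case rates under Hermite decay. The outer weights in \cite{EMS} are random signs.}
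\label{tab}
\end{table}

The other functional bounds known to us change the model or restrict the growth of $\sigma$. The inner weights in \cite{Klu} are uniform on a sphere. The activations are Lipschitz in \cite{BGRS}, polynomially bounded in \cite{FHMNP,VZ}, and polynomial in \cite{WAG}. For finitely many inputs the rate $1/n$ is known under regularity and non-degeneracy assumptions \cite{FHMNP,Tre}, and \cite{FHMNP} gives a matching lower bound at one input. Vidotto and Zheng \cite{VZ}, working with inputs on the line, leave open whether $1/n$ holds for the functional distance $d_2$. On the sphere, Theorem \ref{thm:exp} shows that the exponent $1$ holds throughout $\mathcal E_\beta$ exactly when $\beta\ge\log3$.

Several of our tools are borrowed. Conditioning on the inner layer, followed by interpolation or by a coupling through square roots of covariances, comes from \cite{BT,FHMNP}. Smooth maxima are standard test functions in high-dimensional Gaussian approximation \cite{CCK}. The sharpness of hypercontractivity on the exponential scale, which we need for Laguerre functions, is known for Hermite polynomials \cite{LC}. Slow rates in Hilbert space, for other distances and specially constructed summands, appear in \cite{RT}.

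\section{Proof of the main results}\label{sec:proofs}

We first deduce the three theorems from a series of propositions, which are proved in Sections \ref{sec:upper}--\ref{sec:beta}.

Write $\varphi=\varphi(W)\in\Hs$ for the function $x\mapsto\sigma(W\cdot x)$. Given the inner weights, $F$ is centred Gaussian with covariance $S_n=\frac1n\sum_j\varphi(W_j)\otimes\varphi(W_j)$. The covariance of $Z$ is $S=\E S_n$. Let $i=(q,\ell)$ range over the pairs with $J_q\ne0$ and $q-\ell\in\{0,2,4,\dots\}$. By Appendix \ref{app:harm},
\begin{equation}\label{decomp}
\varphi=\sum_i\varphi_i,\qquad\varphi_i=\pm J_q\sqrt{mf}\;u_\omega,\qquad\sum_\ell m=1\ \text{ for each }q.
\end{equation}
Here $u_\omega\in\Hs_\ell$ is the zonal harmonic of norm one with pole $\omega=W/|W|$, and the sign depends on $|W|$. Put $\lambda_i=J_q^2m/N$. Then $S$ acts on $\Hs_\ell$ as the scalar $\sum_q\lambda_{(q,\ell)}$. Furthermore,
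\begin{equation}\label{hyper}
\E f=1,\qquad\E f^a\le e^{q\Lambda(a)}\quad(a\ge1),\qquad\E[f^2;f>2^{7q}]\le1.
\end{equation}
The last inequality follows from $\E f^3\le125^q$.

Let $\delta$ be any of our three distances. It does not increase when an orthogonal projection is applied to both arguments. Also, replacing $\sigma$ by $\tilde\sigma$ changes $\delta(F,Z)$ by at most $2\|\sigma-\tilde\sigma\|$. To see this, use the same weights in both networks and write $Z=\sum_qJ_qZ_q$, with independent Gaussian fields $Z_q$ of covariance $\langle x,y\rangle^q$. Our classes are closed under truncation of the Hermite series, so it suffices to prove upper bounds for polynomial $\sigma$. For lower bounds, the following lemma allows the activation to depend on $n$.

\begin{lemma}\label{lem:hump}
Let $\mathcal A$ be one of our classes. Suppose that for each large integer $L$ there is a polynomial $\sigma_L\in\mathcal A$, with $J_q=0$ for $q\le L$, such that
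\[
\delta(\Pi_{>L}F,\Pi_{>L}Z)\ge r_L>0
\]
at some width $n_L$ and dimension $d_L$. Then a single $\sigma\in\mathcal A$ satisfies $\delta(F,Z)\ge(1-1/L)r_L$ at $(n_L,d_L)$ for infinitely many $L$.
\end{lemma}

\begin{proof}
Choose inductively $L_{j+1}>\deg\sigma_{L_j}$ so large that $(\sum_{q>L_{j+1}}J_q^2)^{1/2}\le r_{L_j}/(2L_j)$ throughout $\mathcal A$. Then $\sigma=\sum_j\sigma_{L_j}$ belongs to $\mathcal A$. Removing the terms after the $j$th changes the distance by at most $r_{L_j}/L_j$. The fields generated by the terms before the $j$th are annihilated by $\Pi_{>L_j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

On $\mathcal P_\alpha$ we have $\sum_{q>Q}J_q^2\le(Q+1)^{1-2\alpha}/(2\alpha-1)$. Proposition \ref{prop:cut} with $\eta=1/4$ gives (i) and the upper bound for $\bar d_2$. Letting $n\to\infty$ and then $\eta\to0$ in the same proposition gives the upper bound for $\Was$, because
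\[
\frac2{2\alpha-1}\Big(\frac{\log n}2\Big)^{1-2\alpha}=\frac{2^{2\alpha}}{2\alpha-1}(\log n)^{1-2\alpha}.
\]
The lower bounds for $d_2$ and $\bar d_2$ follow from Proposition \ref{prop:caps} with $\eta=1/2$, $K=Q$ and $J=(2Q+1)^{-\alpha}$. The lower bound for $\Was$ follows from Proposition \ref{prop:W}, on letting $\eta\to0$ and $A\to\infty$ after $n\to\infty$. This proves (ii).

For fixed $d$ and $\ell$ we have $m/N\le\int|\langle x,y\rangle|^qdy\to0$ as $q\to\infty$. Hence, for fixed $L$, the activations in both constructions satisfy
\[
\|F-\Pi_{>L}F\|_2=\|Z-\Pi_{>L}Z\|_2=o(\|\sigma\|).
\]
In the second construction the lower bound has order $\|\sigma\|$. In the first it has order $\|\sigma\|^2$, and the test function has Lipschitz constant $O(\|\sigma\|)$. Both lower bounds therefore survive the projection $\Pi_{>L}$, up to a factor $1-o(1)$. Apply Lemma \ref{lem:hump} with $n_L\ge L$ large enough, taking $\eta=1/L$ and $A=L$ in the Wasserstein case. This proves (iii).\qed

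\subsection{Proof of Theorem \ref{thm:exp}}

The upper bound in \eqref{stretched} follows from Proposition \ref{prop:cut}. The lower bound follows from Proposition \ref{prop:caps} with $K=1$ and $J=e^{-\beta(Q+1)^\kappa}$. In both cases we let $\eta\to0$ after $n\to\infty$.

For \eqref{exponent}, let $0<\theta<\theta(\beta)$ and $p=2+2\theta$. By \eqref{decomp} and \eqref{hyper},
\[
\lambda_i^{-\theta}\,\E\|\varphi_i\|^p=J_q^2\,mN^\theta\,\E f^{1+\theta}\le Ne^{-q(2\beta-\Lambda(1+\theta))}.
\]
Here $\Lambda(1+\theta)<2\beta$ and $N\le(q+1)^d$. Proposition \ref{prop:frac} thus gives $\bar d_2(F,Z)\le Cn^{-\theta}$ uniformly on $\mathcal E_\beta$.

For the lower bound when $\beta\ge\log3$, take $\sigma=e^{-\beta}e_1$ and $h(y)=\cos\langle y,u\rangle$, with $u\in\Hs_1$ a unit vector. With $\lambda=e^{-2\beta}/d$,
\[
\E h(F)-\E h(Z)=(1+\lambda/n)^{-n/2}-e^{-\lambda/2}\asymp1/n.
\]

Now let $\beta<\log3$. Put $\theta=\theta(\beta)$, $a=1+\theta$ and $\xi=\Lambda'(a)>0$. Fix $\ell$ and a small $\eta>0$. By Lemma \ref{lem:dual}, $\E f^a=e^{q\Lambda(a)+o(q)}$. By \eqref{hyper}, for small $\varepsilon>0$,
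\begin{align*}
\E[f^a;f>e^{q(\xi+\eta)}]&\le e^{q(\Lambda(a+\varepsilon)-\varepsilon(\xi+\eta))},\\
\E[f^a;f\le e^{q(\xi-\eta)}]&\le e^{q(\Lambda(a-\varepsilon)+\varepsilon(\xi-\eta))}.
\end{align*}
Both bounds are exponentially smaller than $e^{q\Lambda(a)}=e^{2\beta q}$. Consequently $t=e^{q(\xi-\eta)}$ satisfies
\[
P(t)\ge\exp\big(q(2\beta-a(\xi+\eta))-o(q)\big).
\]

Given $n$, choose $q=\log n/(\xi-2\eta)+O(1)$ with the parity of $\ell$, and let $\sigma=e^{-\beta q}e_q$. Then $t/n\asymp e^{\eta q}$ and $P(t)\le1/t$. If $\eta<2\beta$, the hypotheses of Proposition \ref{prop:spike} hold for large $n$. Stirling's formula gives $m\ge q^{-C}$, so
\[
d_2(\Pi_\ell F,\Pi_\ell Z)\ge q^{-C}e^{-2\beta q}\,tP(t)\ge e^{-q(\theta\xi+3\eta)-o(q)}\ge n^{-\theta-C\eta}.
\]
The constant in the last exponent depends only on $\beta$. This proves \eqref{exponent}. Lemma \ref{lem:hump}, with $\ell=L+1$ and $\eta=1/L$, gives a single activation.\qed

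\subsection{Proof of Theorem \ref{thm:free}}

Part (iii) is Proposition \ref{prop:beta}.

\emph{Part (i).} By \eqref{hyper}, $M_q\le3^q$. Hence there is $\eta>0$ such that $M_q\le Ce^{2(\beta-\eta)q}$ for all $q$. For $i=(q,\ell)$, let $B_i$ be the union of the events $\{2^j<f\le2^{j+1}\}$ over those $0\le j<7q$ for which $N2^jP(2^j)\le e^{-\eta q}$.

The ratio of the two entries of the minimum in \eqref{defM} is $(NtP(t))^{1/2}$. At $t=2^j$, we therefore have $mN^{1/2}t^{3/2}P(t)\le M_q$ for the selected $j$, and $mtP(t)^{1/2}\le e^{\eta q/2}M_q$ for the other $j<7q$. The events $\{f\le1\}$ and $\{f>2^{7q}\}$ contribute at most $2$ to $\E f^2$.

Put $b_i=\varphi_i1_{B_i}$ and $a_i=\varphi_i-b_i$. Summing over $j$ gives
\begin{align*}
\lambda_i^{-1}\E\|b_i\|^2&=N\,\E[f;B_i]\le14q\,e^{-\eta q},\\
\lambda_i^{-1/2}\E\|b_i\|^3&=J_q^2\,mN^{1/2}\,\E[f^{3/2};B_i]\le20q\,e^{-2\beta q}M_q,\\
\E\|a_i\|^4&=J_q^4\,m^2\,\E[f^2;B_i^c]\le e^{-4\beta q}\big(2+28q\,e^{\eta q}M_q^2\big).
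\end{align*}
These bounds decay exponentially in $q$ and do not involve $d$ or $\ell$. There are at most $q+1$ values of $\ell$ for each $q$. Proposition \ref{prop:hybrid}, with $a=\sum_ia_i$, now gives (i).

\emph{Part (ii).} The classes grow as $\beta$ decreases, so by (iii) we may assume that $\beta>\frac34\log2$. Choose $\beta'\in(\beta,\beta_*)$. For infinitely many $q$ there are $d,\ell,t$ such that, with $P=P(t)$,
\[
\Theta:=m\,tP\min\{Nt,1/P\}^{1/2}\ge e^{2\beta'q}.
\]
Since $2\beta'>1$, Lemma \ref{lem:two} forces $d\le4q$ for large $q$. By \eqref{hyper},
\[
\Theta\le N^{1/2}2^{3q/2},\qquad\Theta\le tP^{1/2}\le5^qP^{1/6},\qquad\Theta^2\le\min\{Nt,1/P\}.
\]
The first inequality shows that $N$ grows exponentially in $q$. As $N\le d^\ell\le(4q)^\ell$, it follows that $\ell\to\infty$. The other two give $P\ge5^{-6q}$ and, for large $q$,
\[
e^q\le n:=\big\lfloor q^{-3}\min\{Nt,1/P\}\big\rfloor\le5^{6q}.
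\]

Let $\sigma=Je_q$ with $J=e^{-\beta q}$. For large $q$,
\[
J^2mt/n\le2q^3J^2\max\{m/N,\,mtP\}\le2q^3J^2\le1.
\]
Proposition \ref{prop:spike} applies and yields
\[
\sqrt n\;d_2(\Pi_\ell F,\Pi_\ell Z)\ge c\,q^{-7/2}J^2\Theta\ge e^{(\beta'-\beta)q}\ge2n^\varepsilon
\]
for some $\varepsilon>0$ independent of $q$. Also $d\le4\log n$. Since $\ell\to\infty$, Lemma \ref{lem:hump} completes the proof.\qed

\subsection{Bounding the distances from above}\label{sec:upper}

In this section $\sigma$ is a nonzero polynomial. We work in the range of $S$, which is a finite sum of spaces $\Hs_\ell$ and contains $F$ and $Z$. Let $h$ be a test function for $\bar d_2$, restricted to this space. For $0<\tau<1$, put
\begin{align*}
h_\tau(y)&=\E h(y+\sqrt{1-\tau}\,Z),\\
K_\tau(v)&=\E\,\nabla^2h_\tau\Big(\sqrt{\tau/n}\,\Big(V_1v+\sum_{j\ge2}V_j\varphi(W_j)\Big)\Big),\\
G_\tau&=K_\tau(\varphi)-\E K_\tau(\varphi).
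\end{align*}
The function $h_\tau$ is smooth. We identify symmetric operators with bilinear forms, and we write $\varphi^*$ for an independent copy of $\varphi$.

\begin{lemma}\label{lem:interp}
Let $A=A(W_1,\dots,W_n)$ be a bounded random symmetric operator which is invariant under permutations of its arguments. Let $G=\E[A\mid W_1]-\E A$, and identify $W$ with $W_1$. Then
\[
\E\langle A,S_n-S\rangle_{\HS}=\E\,G[\varphi,\varphi].
\]
If $\Pi$ is a fixed orthogonal projection and $\|\Pi A\|_{\HS}\le B$, then
\begin{equation}\label{bessel}
\big(\E\|\Pi G\|_{\HS}^r\big)^{1/r}\le2^{1-2/r}B\,n^{-1/r},\qquad r\ge2.
\end{equation}
For $A=\E[\nabla^2h_\tau(\sqrt\tau F)\mid W_1,\dots,W_n]$ we have $G=G_\tau$, and
\begin{equation}\label{interp}
\E h(F)-\E h(Z)=\frac12\int_0^1\E\,G_\tau[\varphi,\varphi]\,d\tau.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may replace $S_n$ by $\varphi(W_1)\otimes\varphi(W_1)$, which gives the first identity. The variables $\E[\Pi A\mid W_j]-\E\Pi A$ are the projections of $\Pi A$ onto $n$ mutually orthogonal subspaces of $L^2$. Hence $n\,\E\|\Pi G\|_{\HS}^2\le B^2$. Together with $\|\Pi G\|_{\HS}\le2B$, this gives \eqref{bessel}.

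Finally, take $Z$ independent of the network. Gaussian integration by parts, conditionally on the $W_j$, shows that the derivative of $\tau\mapsto\E h(\sqrt\tau F+\sqrt{1-\tau}Z)$ is $\frac12\E\langle A,S_n-S\rangle_{\HS}$.
\end{proof}

\begin{proposition}\label{prop:cut}
For each $\eta\in(0,\frac12)$ there is $c=c(\eta)>0$ with the following property. Let $Q=\lfloor(\frac12-\eta)\log n\rfloor$, $T=\sum_{q>Q}J_q^2$ and $B=(Q+1)^{d/2}$. Then
\begin{gather*}
d_2(F,Z)\le T+2\|\sigma\|^2n^{-c},\qquad\bar d_2(F,Z)\le T+2B\|\sigma\|^2n^{-c},\\
\Was(F,Z)\le\sqrt{2T}+\|\sigma\|\sqrt{2Bn^{-c}}.
\end{gather*}
\end{proposition}

\begin{proof}
Primes and double primes will denote the contributions of $q\le Q$ and $q>Q$. Let $\Pi=\sum_{\ell\le Q}\Pi_\ell$, which has rank at most $B^2$. Since $\Pi\varphi'=\varphi'$,
\[
|G_\tau[\varphi,\varphi]|\le2\|\varphi''\|^2+\|\Pi G_\tau\|_{\HS}\,\|\varphi'\|\,\|\varphi+\varphi''\|.
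\]
For $p>2$, Jensen's inequality and hypercontractivity give $\|\varphi'\|_p\le(p-1)^{Q/2}\|\sigma\|$. Apply H\"older's inequality and \eqref{bessel} with $\frac1r=\frac12-\frac1p$. The last term then has expectation at most
\[
4B\|\sigma\|^2\,n^{\frac1p-\frac12}(p-1)^{Q/2}.
\]
The function $p\mapsto\frac1p-\frac12+\frac12(\frac12-\eta)\log(p-1)$ vanishes at $2$ and has derivative $-\eta/2$ there. So for $p$ close to $2$ we have $n^{1/p-1/2}(p-1)^{Q/2}\le n^{-c}$. Now \eqref{interp} gives the bound for $\bar d_2$. For $d_2$ we may replace $B$ by $1$ in \eqref{bessel}.

For $\Was$, couple $F'$ and $Z'$ by applying $(S_n')^{1/2}$ and $(S')^{1/2}$ to the same standard Gaussian vector in the range of $\Pi$. The Powers--St\o rmer inequality \cite{PS} states that $\|X^{1/2}-Y^{1/2}\|_{\HS}^2\le\operatorname{tr}|X-Y|$ for positive operators. Use it together with Lemma \ref{lem:interp} for $\sigma'$ and $A=\operatorname{sign}(S_n'-S')$. The same H\"older estimate gives
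\[
\E\|F'-Z'\|^2\le\E\langle A,S_n'-S'\rangle_{\HS}\le2B\|\sigma\|^2n^{-c}.
\]
Extend the coupling by drawing $F''$ from its conditional law given $F'$, and drawing $Z''$ independently of everything else. Then $\E\|F''-Z''\|^2=2T$.
\end{proof}

The remaining upper bounds use the smoothing effect of $Z$. Put $\mu_i=(1-\tau)\lambda_i$. For a vector with a given decomposition $v=\sum_iv_i$, where $v_{(q,\ell)}\in\Hs_\ell$, write
\[
[v]_s=\sum_i\mu_i^{-s}\|v_i\|.
\]

\begin{lemma}\label{lem:smooth}
Let $r\in\{3,4\}$ and $r-2\le j\le r$, and put $s=(r-2)/(2j)$. If $v^1,\dots,v^j$ are decomposed as above, then for all $y$,
\[
|\nabla^rh_\tau(y)[v^1,\dots,v^r]|\le2\,[v^1]_s\cdots[v^j]_s\,\|v^{j+1}\|\cdots\|v^r\|.
\]
\end{lemma}

\begin{proof}
By multilinearity, assume that each of the first $j$ vectors has a single component. Choose $r-2$ of these vectors, and move the corresponding derivatives onto the density of $\sqrt{1-\tau}Z$. The two remaining derivatives act on $h$.

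The eigenvalue of $(1-\tau)S$ on a component with index $i$ is at least $\mu_i$. The resulting Hermite weight, of order one or two, therefore has $L^2$ norm at most $\sqrt2\prod\mu_i^{-1/2}\|v_i\|$, where the product is over the chosen vectors. Each choice thus gives the bound $2\|v^1\|\cdots\|v^r\|\prod\mu_i^{-1/2}$. Take the geometric mean over all choices.
\end{proof}

\begin{proposition}\label{prop:frac}
Let $0<\theta<1$ and $p=2+2\theta$. With an absolute constant $C$,
\[
\bar d_2(F,Z)\le\frac C{1-\theta}\,n^{-\theta}\Big(\sum_i\lambda_i^{-\theta/p}\|\varphi_i\|_p\Big)^p.
\]
\end{proposition}

\begin{proof}
For decomposed vectors $x,v$, put $\mu=([x]_{\theta/p}+[v]_{\theta/p})^p$. We claim that
\begin{equation}\label{second}
\big|\big(\nabla^2h_\tau(y+v)+\nabla^2h_\tau(y-v)-2\nabla^2h_\tau(y)\big)[x,x]\big|\le C\mu.
\end{equation}
Split $x=x'+x''$ and $v=v'+v''$, where a single prime collects the indices with $\mu_i>\mu$. Since $(1+\theta)/p=1/2$ and $\theta/p\le1/4$,
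\[
\|x''\|,\|v''\|\le\mu^{1/2},\qquad[x']_s,[v']_s\le\mu^{1/2-s}\quad(s\ge\tfrac14).
\]
The left side of \eqref{second} is at most
\[
4\|x''\|^2+4\sup_y|\nabla^3h_\tau(y)[x',v,x'']|+\sup_y|\nabla^4h_\tau(y)[x',x',v,v]|.
\]
Expand $v=v'+v''$, and apply Lemma \ref{lem:smooth} with $j$ equal to the number of singly primed arguments. The pairs $(r,j)$ that occur are $(3,1)$, $(3,2)$, $(4,2)$, $(4,3)$ and $(4,4)$. All of them have $s\ge1/4$. Each term is thus at most $2\mu^{r/2-js}=2\mu$, which proves \eqref{second}.

Now take $x=\varphi/\sqrt n$, and take $v=\sqrt{\tau/n}\,V_1\varphi$ or $v=\sqrt{\tau/n}\,V_1\varphi^*$. As $V_1$ is symmetric, \eqref{second} bounds both $(K_\tau(\varphi)-K_\tau(0))[x,x]$ and $(K_\tau(\varphi^*)-K_\tau(0))[x,x]$. Therefore
\[
\E|G_\tau[\varphi,\varphi]|\le Cn^{1-p/2}\,\E[\varphi]_{\theta/p}^p
\le Cn^{-\theta}(1-\tau)^{-\theta}\Big(\sum_i\lambda_i^{-\theta/p}\|\varphi_i\|_p\Big)^p.
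\]
Insert this in \eqref{interp}.
\end{proof}

\begin{proposition}\label{prop:hybrid}
Suppose that $\varphi=a+\sum_ib_i$, where $a$ and $b_i$ are functions of $W$ and $b_{(q,\ell)}\in\Hs_\ell$. With an absolute constant $C$,
\[
d_2(F,Z)\le\frac C{\sqrt n}\Big\{\big(\|a\|_4^2+\|\sigma\|^2\big)\Big(1+\sum_i\lambda_i^{-1/2}\|b_i\|_2\Big)+\Big(\sum_i\lambda_i^{-1/6}\|b_i\|_3\Big)^3\Big\}.
\]
\end{proposition}

\begin{proof}
Let $h$ be a test function for $d_2$, and put $b=\sum_ib_i$. Then
\[
G_\tau[\varphi,\varphi]=G_\tau[a,a]+G_\tau[2a+b,b].
\]
By \eqref{bessel} with $\Pi=I$, $B=1$ and $r=2$, we have $\E|G_\tau[a,a]|\le n^{-1/2}\|a\|_4^2$. The mean value theorem, applied to $K_\tau(\varphi)-K_\tau(\varphi^*)$, gives
\[
\E|G_\tau[2a+b,b]|\le n^{-1/2}\,\E\sup_y\big|\nabla^3h_\tau(y)[a-\varphi^*+b,\,2a+b,\,b]\big|.
\]
Put $w=\|a\|+\|\varphi^*\|$, $u=\sum_i\lambda_i^{-1/2}\|b_i\|$ and $z=\sum_i\lambda_i^{-1/6}\|b_i\|$. By H\"older's inequality, $\sum_i\lambda_i^{-1/4}\|b_i\|\le u^{1/4}z^{3/4}$. Expand the third derivative, and apply Lemma \ref{lem:smooth} with $j$ equal to the number of occurrences of $b$. The supremum is at most
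\[
\frac C{\sqrt{1-\tau}}\big(w^2u+wu^{1/2}z^{3/2}+z^3\big)\le\frac C{\sqrt{1-\tau}}\big(w^2u+z^3\big).
\]
Since $\varphi^*$ is independent of $u$, we have $\E w^2u\le2(\|a\|_4^2+\|\sigma\|^2)\|u\|_2$. Apply Minkowski's inequality to $\|u\|_2$ and $\|z\|_3$, and use \eqref{interp}.
\end{proof}

\subsection{Bounding the distances from below}\label{sec:lower}

In the first two propositions, $d\ge2$ and $\eta>0$ are fixed, constants may depend on them, and
\[
Q=\lceil(\tfrac12+\eta)\log n\rceil.
\]

\begin{proposition}\label{prop:W}
Fix $A>1$ and $\alpha>1/2$, and let $\sigma=\sum_{Q\le q\le AQ}(1+q)^{-\alpha}e_q$. As $n\to\infty$,
\[
\Was(F,Z)^2\ge(2-o(1))\|\sigma\|^2.
\]
\end{proposition}

\begin{proof}
Let $X$ have density $\sigma^2\gamma/\|\sigma\|^2$, and fix $j\ge1$. Recall that $xe_q=\sqrt{q+1}\,e_{q+1}+\sqrt q\,e_{q-1}$. Hence $x^je_q$ is a sum of $2^j$ terms of the form $(1+O(1/Q))q^{j/2}e_{q'}$, with $|q'-q|\le j$. Apart from $O(1)$ indices at the ends of the range, $J_{q'}/J_q=1+O(1/Q)$. It follows that
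\[
\E(X/\sqrt Q)^j\longrightarrow\frac{\int_1^A(2\sqrt u)^ju^{-2\alpha}\,du}{\int_1^Au^{-2\alpha}\,du}.
\]
By the method of moments, $X/\sqrt Q$ converges to a law supported on $[2,2\sqrt A]$.

Put $x_1=\sqrt{(2+2\eta)\log n}$. The limit of $x_1/\sqrt Q$ is less than $2$, so $\sigma^\flat=\sigma1_{(-\infty,x_1)}$ satisfies $\|\sigma^\flat\|=o(\|\sigma\|)$. The event $E=\{\max_j|W_j|\ge x_1\}$ has probability $O(x_1^{d-2}n^{-\eta})=o(1)$. Outside $E$, the field $F$ equals the network with activation $\sigma^\flat$. For every coupling, therefore,
\[
\E\langle F,Z\rangle\le\|\sigma^\flat\|\,\|\sigma\|+\|F\|_2\|Z\|_4\,\Prob(E)^{1/4}=o(\|\sigma\|^2),
\]
where we used $\|Z\|_4^4\le3\|\sigma\|^4$. Since $\E\|F\|^2=\E\|Z\|^2=\|\sigma\|^2$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:caps}
For all large $n$, all integers $1\le K\le Q$ and all $0<J\le Q^{-1/2}$, there are signs such that $\sigma=J\sum_{q=Q}^{Q+K}\pm e_q$ satisfies
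\[
d_2(F,Z)\ge c\,J^2K^2/Q.
\]
This bound is achieved by a test function with Lipschitz constant at most $CJ\sqrt Q$.
\end{proposition}

\begin{proof}
Let $x_0$ be the largest solution of
\[
n\,x_0^{d-2}e^{-x_0^2/2}=(K/Q)^2.
\]
Then $x_0^2/(4Q)\to1/(1+2\eta)<1$, uniformly in $K$. Give $e_q$ the sign of $e_q(x_0)$. By Lemma \ref{lem:sonin}, the function $\sigma\sqrt\gamma$ is at least $cJKQ^{-1/4}$ at $x_0$, and its derivative is bounded by $CJKQ^{1/4}$ on $[0,2\sqrt Q]$. Thus, for a small constant $c_1\in(0,1)$,
\begin{equation}\label{bump}
\sigma(x)\ge cJKQ^{-1/4}e^{x_0^2/4}\qquad\text{for }|x-x_0|\le c_1/x_0.
\end{equation}

Take a maximal family of disjoint spherical caps $C_i$ of angular radius $c_1/(2x_0)$. Each has measure $v\asymp x_0^{1-d}$, and their union has measure at least $c$. The functions $u_i=v^{-1/2}1_{C_i}$ are orthonormal.

Call $W$ exceptional if $x_0\le|W|\le x_0+c_1/x_0$ and $W/|W|$ lies in some $C_i$. This event has probability of order $x_0^{d-2}e^{-x_0^2/2}$. So at least one $W_j$ is exceptional with probability at least $c(K/Q)^2$. For an exceptional $W$ and every $x$ in its cap, $|W\cdot x-x_0|\le c_1/x_0$. With $s=J\sqrt Q\le1$, the bound \eqref{bump} gives
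\begin{equation}\label{large}
\langle\varphi(W),u_i\rangle^2\ge c\,vJ^2K^2Q^{-1/2}e^{x_0^2/2}\ge c\,ns^2.
\end{equation}

For $y\in\Hs$, put $y_i=\langle y,u_i\rangle/s$ and define
\[
g(y)=\sum_iy_i^4,\qquad h(y)=s^2\big(1-e^{-g(y)}\big).
\]
Since $\sum_iy_i^6\le g^{3/2}$,
\[
\|\nabla h\|\le4s\,g^{3/4}e^{-g},\qquad\|\nabla^2h\|_{\HS}\le(12g^{1/2}+16g^{3/2})e^{-g}.
\]
A fixed multiple of $h$ is therefore a test function for $d_2$, with Lipschitz constant $O(s)$.

When some $W_j$ is exceptional, \eqref{large} shows that some $\langle F,u_i\rangle$ is conditionally Gaussian with variance at least $cs^2$. Hence
\[
\E h(F)\ge cs^2(K/Q)^2=cJ^2K^2/Q.
\]
On the other hand, $\operatorname{Var}\langle Z,u_i\rangle\le v\|\sigma\|^2\le2vJ^2K$, and there are at most $1/v$ caps. Thus
\[
\E h(Z)\le s^2\,\E g(Z)\le12\,vJ^2K^2/Q.
\]
This is negligible because $v\to0$.
\end{proof}

The next bound allows the dimension to grow.

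\begin{proposition}\label{prop:spike}
There are absolute constants $c,q_0>0$ with the following property. Let $\sigma=Je_q$, where $J\ne0$, $q=\ell+2k\ge q_0$ and $2\le d\le4q$. Suppose that $t>0$ satisfies
\[
e^{-q^2}\le P(t)\le1/n,\qquad nq^3\le Nt,\qquad J^2mt\le n.
\]
Then $d_2(\Pi_\ell F,\Pi_\ell Z)\ge c\,q^{-2}J^2m\,tP(t)$.
\end{proposition}

\begin{proof}
Put $s=(J^2mt/n)^{1/2}\le1$. The product $\langle u_\omega,u_{\omega'}\rangle$ is a trigonometric polynomial of degree $\ell$ in the angle between $\omega$ and $\omega'$. It is bounded by $1$ and equals $1$ at zero. By Bernstein's inequality, it is at least $1/2$ for angles up to $1/(2q)$.

Let $U$ consist of the vectors $u_\omega$, with $\omega$ in a $1/(2q)$-net of the sphere. For large $q$ we may assume $|U|\le(Cq)^d\le e^{q^2}$. Define
\[
g(y)=\frac s{q^2}\log\sum_{u\in U}e^{q^2\langle y,u\rangle/s}.
\]
Then $0\le g(y)-\max_{u\in U}\langle y,u\rangle\le s$ and $\|\nabla g\|\le1$. The Hessian of $g$ is $q^2/s$ times the covariance of a random unit vector, so $\|\nabla^2g\|_{\HS}\le q^2/s$.

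Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Let $h=s^2\chi(g/s)$. Then $h=h\circ\Pi_\ell$, and $h/(Cq^2)$ is a test function for $d_2$.

With probability at least $nP(t)/2$, some neuron has $f>t$. On this event, \eqref{decomp} shows that $\langle F,u\rangle$ has conditional variance at least $s^2/4$ for some $u\in U$. It then exceeds $3s$ with conditional probability at least an absolute constant. Hence
\[
\E h(F)\ge c\,s^2nP(t)=c\,J^2m\,tP(t).
\]
Each $\langle Z,u\rangle$ has variance $J^2m/N\le s^2/q^3$, so
\[
\E h(Z)\le s^2\,\Prob\big(\max_{u\in U}\langle Z,u\rangle>s\big)\le s^2e^{q^2-q^3/2}.
\]
For large $q$ this is less than half of the preceding lower bound, since $nP(t)\ge e^{-q^2}$.
\end{proof}

\subsection{Bounding $\beta_*$}\label{sec:beta}

The following proposition relies on two lemmas, which are proved after it.

\begin{proposition}\label{prop:beta}
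We have $\frac34\log2<\beta_*<0.526$.
\end{proposition}

\begin{proof}
For the upper bound, use the first estimate of Lemma \ref{lem:two} when $d\le q/23$, and the second when $d>q/23$. Since $\frac32\log2+\frac1{92}\log3<1.0517$, we obtain $2\beta_*\le1.0517$.

For the lower bound, fix a small rational $\varepsilon>0$. Let $q\to\infty$ through the values for which
\[
\ell=\varepsilon q,\qquad d=\varepsilon^2q,\qquad k=(1-\varepsilon)q/2
\]
are integers. We first estimate $T_q=mN^{1/2}\,\E f^{3/2}$. Put
\[
D=\tfrac{\varepsilon^2}2,\quad k_0=\tfrac{1-\varepsilon}2,\quad k_1=\tfrac{1+\varepsilon}2+D,\quad b_0=D+\tfrac{3\varepsilon}4,\quad z=\tfrac49b_0,\quad s=\tfrac23(1-z).
\]
Apply Lemma \ref{lem:dual} with $p=3$ and this value of $s$. Then $b=b_0q$, and
\[
T_q\ge\frac{q!\,\Gamma(k+\nu)^{1/2}}{2^q\,(k!)^{5/2}}\cdot\big(N\Gamma(d/2)\big)^{3/2}\cdot\frac{z^{2b}}{\Gamma(b)^2}\cdot\frac{s^{3k}}{(1-s)^{3(k+\nu)}}.
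\]
We use Stirling's formula and $\log N=\log\binom{\ell+d}{\ell}+O(\log q)$. The terms in $q\log q$ cancel, because $1+\frac12k_1-\frac52k_0+\frac32D-2b_0=0$.

Let $\Phi(x)=x\log x-x$. The four factors give $\liminf q^{-1}\log T_q\ge E_1+E_2+E_3+E_4$, where
\begin{align*}
E_1&=\Phi(1)-\log2+\tfrac12\Phi(k_1)-\tfrac52\Phi(k_0)=-\tfrac{3\varepsilon+D}2\log2-D+O(\varepsilon^3),\\
E_2&=\tfrac32\big(\Phi(\varepsilon+2D)-\Phi(\varepsilon)-\Phi(2D)+\Phi(D)\big)=\tfrac32D(1-\log2)+O(\varepsilon^3),\\
E_3&=2b_0\log z-2\Phi(b_0)=2b_0\big(1+\log\tfrac49\big),\\
E_4&=3k_0\log s-3k_1\log(1-s)\\
&=3k_0\log2+3(\varepsilon+D)\log3-2b_0-\tfrac D2+O(\varepsilon^3).
\end{align*}
The terms linear in $\varepsilon$ cancel, and the sum is
\[
\tfrac32\log2+\tfrac{\varepsilon^2}2\log\tfrac43+O(\varepsilon^3).
\]
Fix $\varepsilon$ so small that this exceeds $\frac32\log2$, and that $N\le e^{q/100}$ for large $q$.

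It remains to compare $T_q$ with $M_q$. By \eqref{hyper},
\[
\E f^{3/2}\le2+\sum_{0\le j<7q}2^{3(j+1)/2}P(2^j).
\]
So for large $q$ there is $t$ such that
\begin{equation}\label{level}
mN^{1/2}t^{3/2}P(t)\ge T_q/(40q)\ge2^{3q/2}.
\end{equation}
Suppose that $NtP(t)>1$. Then \eqref{hyper} with $a=5/4$ gives
\[
mN^{1/2}t^{3/2}P(t)\le N^{3/2}\big(t^{5/4}P(t)\big)^2\le N^{3/2}(3/2)^{5q/2}\le e^{1.03q}.
\]
This contradicts \eqref{level}, because $\frac32\log2>1.039$. Hence $NtP(t)\le1$, and the minimum in \eqref{defM} is its first entry. We conclude that $M_q\ge T_q/(40q)$, and so $2\beta_*>\frac32\log2$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $p>2$, $p'=p/(p-1)$, $0<s<1/p'$ and $b=(d+p'\ell)/2$. Then
\[
\big(\E f^{p/2}\big)^{1/p}\ge\Big(\frac{\Gamma(k+\nu)}{k!\,\Gamma(d/2)}\Big)^{1/2}\frac{s^k}{(1-s)^{k+\nu}}\Big(\frac{\Gamma(d/2)(1-p's)^b}{\Gamma(b)}\Big)^{1/p'}.
\]
In particular, for fixed $d$, $\ell$ and $a>1$, we have $\E f^a=e^{q\Lambda(a)+o(q)}$.
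\end{lemma}

\begin{proof}
Let $\mathcal L$ be the square root of $f$ which has the sign of $L_k^{(\nu-1)}(\zeta)$, and let $g=\zeta^{\ell/2}e^{s\zeta}$. The variable $\zeta$ has density $y^{d/2-1}e^{-y}/\Gamma(d/2)$. Rodrigues' formula and $k$ integrations by parts give
\[
\int_0^\infty y^{\nu-1}e^{-(1-s)y}L_k^{(\nu-1)}(y)\,dy=\frac{\Gamma(k+\nu)}{k!}\,\frac{(-s)^k}{(1-s)^{k+\nu}}.
\]
Also $\E g^{p'}=\Gamma(b)(1-p's)^{-b}/\Gamma(d/2)$. The first claim is now H\"older's inequality $\|\mathcal L\|_p\ge|\E\mathcal Lg|/\|g\|_{p'}$.

For fixed $d$ and $\ell$, the right side equals $(s/(1-s))^{q/2}e^{o(q)}$. Take $p=2a$ and let $s\uparrow1/p'$, so that $s/(1-s)\to2a-1$. The matching upper bound is \eqref{hyper}.
\end{proof}

\begin{lemma}\label{lem:two}
As $q\to\infty$, uniformly in $d$, $\ell$ and $t$,
\[
mN^{1/2}t^{3/2}P(t)\le2^{3q/2}\,3^{d/4}e^{o(q)},\qquad
mtP(t)^{1/2}\le\begin{cases}e^{1.051q+o(q)}&\text{if }d\ge q/23,\\ e^{q+o(q)}&\text{if }d\ge4q.\end{cases}
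\]
\end{lemma}

\begin{proof}
Let $R=\int e_q(W\cdot x)^2dx$. By \eqref{decomp}, $mf\le R$. By Markov's inequality, the two quantities are at most $\E[R\sqrt{Nf}]$ and $(\E R^2)^{1/2}$ respectively.

Inequality \eqref{mehler} with $z=1/2$ gives $Nf\le2^q(4/3)^{d/2}e^{|W|^2/3}$. With $X$ a standard normal variable, rotation invariance then yields
\[
\E[R\sqrt{Nf}]\le2^{q/2}(4/3)^{d/4}(3/2)^{(d-1)/2}\,\E\big[e_q(X)^2e^{X^2/6}\big].
\]
By the second inequality in \eqref{mehler}, the last expectation is at most $C_zz^{-q}$ for every $z<1/2$. This proves the first estimate.

Let $\rho$ be the inner product of two independent uniform points of $\Sph$. The product formula $H_q^2=\sum_j\binom qj^2(q-j)!\,H_{2j}$ gives, as in the fourth-moment computation of \cite{CMSV},
\[
\E R^2=\sum_{j=0}^q\binom qj^2\binom{2j}j\E\rho^{2j}\le\E(1+2|\rho|)^{2q}.
\]
The moments $\E\rho^{2j}=\prod_{r<j}\frac{1+2r}{d+2r}$ are nonincreasing in $d$. To treat all $d\ge\kappa q$, it is therefore enough to take $d=\lceil\kappa q\rceil$. The density of $\rho$ is at most $C\sqrt d\,(1-\rho^2)^{(d-3)/2}$. Hence
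\[
(\E R^2)^{1/2}\le e^{q\vartheta(\kappa)+o(q)},\qquad\vartheta(\kappa)=\max_{0\le\rho<1}\Big\{\log(1+2\rho)+\frac\kappa4\log(1-\rho^2)\Big\}.
\]
We have $\vartheta(4)\le\max_\rho(2\rho-\rho^2)\le1$. Finally, with $v=1-\rho$, we have $\log(1+2\rho)\le\log3-2v/3$ and $1-\rho^2\le2v$. Maximizing over $v>0$ gives
\[
\vartheta(1/23)\le\log3-\tfrac1{92}\big(1+\log\tfrac{92}3\big)<1.051.\qedhere
\]
\end{proof}

\appendix

\section{Appendix}

\subsection{The harmonic components of a neuron}\label{app:harm}

By the Funk--Hecke formula \cite{DX}, the kernel $\langle x,y\rangle^q$ acts on $\Hs_\ell$ as the scalar $m/N$ if $q-\ell\in\{0,2,4,\dots\}$, and as zero otherwise. Taking the trace gives $\sum_\ell m=1$.

Let $Y_1,\dots,Y_N$ be an orthonormal basis of $\Hs_\ell$. Applying the formula to each monomial of $e_q$ gives
\[
\int e_q(W\cdot x)Y_j(x)\,dx=\zeta^{\ell/2}p_k(\zeta)\,Y_j(\omega),
\]
where $p_k$ is a polynomial of degree $k$ which does not depend on $j$. Now $\E[e_q(W\cdot x)e_{q'}(W\cdot y)]$ equals $\langle x,y\rangle^q$ if $q=q'$, and vanishes otherwise. Thus the $p_k$ are orthogonal for the weight $y^{\nu-1}e^{-y}$, and $\E\,\zeta^\ell p_k(\zeta)^2=m/N$.

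It follows that $p_k$ is a multiple of $L_k^{(\nu-1)}$. The Laguerre normalization gives $\E f=1$, so $\zeta^\ell p_k(\zeta)^2=mf/N$. This proves \eqref{decomp}, with $u_\omega=N^{-1/2}\sum_jY_j(\omega)Y_j$. It also shows that $Nf$ is the sum of the squares of $N$ orthonormal elements of the $q$th Wiener chaos of $W$.

Hypercontractivity \cite[Chapter 5]{Jan} states that $\|X\|_p\le(p-1)^{q/2}\|X\|_2$ for $p\ge2$, whenever $X$ is a polynomial of degree at most $q$ in Gaussian variables. Applying this with $p=2a$ to each of the $N$ elements, and using Minkowski's inequality, gives $\|f\|_a\le(2a-1)^q$. This is the moment bound in \eqref{hyper}.

Let $\mathcal K_q(w)$ be the sum of the squares of an orthonormal basis of the $q$th chaos on $\mathbb R^d$. Mehler's formula reads
\[
\sum_qz^q\mathcal K_q(w)=(1-z^2)^{-d/2}e^{z|w|^2/(1+z)},\qquad0<z<1.
\]
Keeping one term, in dimension $d$ and in dimension one, we obtain
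\begin{equation}\label{mehler}
Nf\le\frac{e^{z|W|^2/(1+z)}}{z^q(1-z^2)^{d/2}},\qquad e_q(x)^2\le\frac{e^{zx^2/(1+z)}}{z^q(1-z^2)^{1/2}}.
\end{equation}

\subsection{Hermite functions in the oscillatory region}

The next lemma is classical. Its proof is Sonin's argument; see \cite[Chapter 7]{Sze}.

\begin{lemma}\label{lem:sonin}
Let $\psi_q=e_q\sqrt\gamma$, with $q\ge1$. Then $|\psi_q'|\le Cq^{1/4}$ on $[0,2\sqrt q]$. For each $\varepsilon\in(0,1)$, we have $|\psi_q|+|\psi_{q-1}|\ge c_\varepsilon q^{-1/4}$ on $[0,2(1-\varepsilon)\sqrt q]$.
\end{lemma}

\begin{proof}
We have $\psi_q''+w\psi_q=0$, where $w(x)=q+\frac12-\frac{x^2}4$. Let $I=w\psi_q^2+(\psi_q')^2$. On $[0,2\sqrt q]$,
\[
I'=w'\psi_q^2\le0,\qquad(I/w)'=-w'(\psi_q')^2/w^2\ge0.
\]
Recall that $\psi_q'=\sqrt q\,\psi_{q-1}-\frac x2\psi_q$ and $\psi_{2j}(0)^2=(2\pi)^{-1/2}4^{-j}\binom{2j}j$. These give $I(0)\asymp q^{1/2}$, and the first claim follows. On the smaller interval $w\ge c_\varepsilon q$, so
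\[
cq^{-1/2}\le I/w\le C_\varepsilon(\psi_q^2+\psi_{q-1}^2).\qedhere
\]
\end{proof}

\end{document}
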